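\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\bn}{\mathbf n}
\newcommand{\Ev}{\mathcal E}
\newcommand{\Lk}{\mathcal L}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\var}{\operatorname{var}}

\title{Dependent Dirichlet Processes with Polynomial-Time Posteriors for Any Given Gram Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian analyses of microbiome count tables share information across biological samples through priors for dependent discrete distributions. In the ordination model of Ren et al.\ (2017) the dependence is governed by a Gram matrix. We study the cost of posterior computation when this matrix is given and the hyperparameters are fixed. For their prior, the marginal likelihood is NP-hard to approximate within a factor exponential in the number of samples, and no polynomial-time posterior sampler exists unless $\mathrm{NP}=\mathrm{RP}$. Two observed species and at most two reads per sample suffice. We then construct a dependent Dirichlet process with common i.i.d.\ atoms, exact Dirichlet marginals and full weak support, for which both tasks have randomized polynomial-time approximation schemes. The guarantee holds for every table and every positive definite Gram matrix with rational factors. It rests on a new inequality: under a Dirichlet prior, predictive probabilities are log-concave functions of a Gaussian measurement of the log-ratios. This prior has no exact zeros, and its correlations stay away from one. Two further polynomial-time priors remove both restrictions. One gives up exchangeability of the species, and the other gives up Dirichlet process marginals. Continuous priors on the Gram matrix are not covered.
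\end{abstract}

\section{Introduction}

A sequencing study of microbial communities produces a table of read counts, with one row for each Operational Taxonomic Unit (OTU) and one column for each biological sample. Each column is drawn from an unknown discrete distribution, and similar samples are informative about one another. Ren et al.\ (2017) describe this similarity by a Gram matrix. Their prior multiplies a common sequence of abundances by truncated squares of correlated Gaussian variables and divides by the total. Each sample then has a Dirichlet process marginal, whatever the Gram matrix. Ren et al.\ (2020) add covariates.

Priors of this kind go back to MacEachern (2000); see Quintana et al.\ (2022) and Franzolini et al.\ (2025) for the many later proposals. Their aim is to do for distributions what Gaussian processes do for regression functions. One part of the analogy has been missing. Given the kernel, a Gaussian regression posterior can be computed in polynomial time. We know of no such guarantee for a dependent Dirichlet process with shared atoms and an arbitrary kernel.

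Existing complexity results address other questions. Franzolini and Gaffi (2026) bound the cost of an iteration of slice samplers. Mou et al.\ (2019) and Ascolani and Zanella (2024) bound mixing times in parametric models with randomly generated data. Sontag and Roy (2011) prove hardness results for topic models. The Gaussian stick-breaking prior of Arbel et al.\ (2016) leads to a sum over assignments of species to sticks when labels are exchangeable. Log-normal weights (Paisley et al., 2012; Griffin and Leisen, 2018) give a log-concave likelihood, but they do not preserve the Dirichlet marginals.

In this paper we show that the posterior of Ren et al.\ (2017) is intractable in the worst case, even for a known Gram matrix. Our main result is that this difficulty can be avoided while keeping exact Dirichlet marginals and exchangeable OTUs. We perturb a gamma process by correlated log-normal noise and then restore the Dirichlet law by a random tilting step. The resulting likelihood is a ratio of two log-concave functions. We prove that the ratio is itself log-concave.

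Several ingredients are borrowed. Preserving a marginal law by adding noise and drawing from the posterior is the device of Pitt et al.\ (2002), which we combine with a group move of Liu and Sabatti (2000). The proof of log-concavity uses the variational formula of Ball et al.\ (2003) and a one-dimensional contraction argument in the spirit of Caffarelli (2000). Sources for our two other priors are given where they are defined.

Section 2 constructs the priors. Section 3 states the hardness result, the inequality and the algorithmic guarantees. Section 4 lists what remains open. Proofs are in Sections S1--S5.

\section{Probability Model}

OTUs are labelled by points of $(0,1)$, and the base measure $G$ is uniform. Biological sample $j\le J$ has a vector $Y^j\in\R^m$, and $Y$ is the matrix with these columns. OTU $i$ has a label $Z_i$ and a vector $\xi_i=(X_i,\epsilon_{i,1},\dots,\epsilon_{i,J})$ in $\R^d$, $d=m+J$, with standard Gaussian law $\gamma$. Set
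\[
Q_{i,j}=\frac{\langle X_i,Y^j\rangle+\epsilon_{i,j}}{(1+\|Y^j\|^2)^{1/2}},\qquad\text{so that }|Q_{i,j}|\le\|\xi_i\|.
\]
The correlation matrix $S$ of $(Q_{i,j})_{j\le J}$ is the normalized Gram matrix. Every positive definite correlation matrix arises from some $Y$. We write $\bar\Phi$ for the standard normal upper tail.

The priors of Ren et al.\ (2017) have the form
\begin{equation}\label{ren}
P^j=\frac{\sum_i\sigma_i(Q_{i,j}^+)^a\,\delta_{Z_i}}{\sum_i\sigma_i(Q_{i,j}^+)^a}.
\end{equation}
Here $a>0$, the $Z_i$ are i.i.d.\ from $G$, and the $\sigma_i$ form a Poisson process on $(0,1)$. Its intensity $\nu$ has infinite mass and a finite first moment. Their main choice is $a=2$ and $\nu(d\sigma)\propto\sigma^{-1}(1-\sigma)^{-1/2}d\sigma$. It has three properties.
\begin{itemize}
\item[(D)] Each $P^j$ is a Dirichlet process.
\item[(E)] The OTUs are exchangeable: the labels are i.i.d.\ and independent of all the weights.
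\item[(Z)] An OTU present in one sample can have mass exactly zero in another, and the correlation of $P^j(A)$ and $P^{j'}(A)$ tends to one as $S_{j,j'}\to1$.
\end{itemize}
Table \ref{tab} summarizes our results. Any two of these properties are compatible with polynomial-time computation. The hyperparameters $\alpha,\omega,c,a$ of the new priors are fixed positive rationals.

\begin{table}[h]
\centering
\caption{Properties of the four priors, and worst-case cost for given $Y$.}\label{tab}
\begin{tabular}{lcccl}
\toprule
Prior & (D) & (E) & (Z) & Posterior computation\\
\midrule
Ren et al.\ (2017) & yes & yes & yes & NP-hard\\
Tilted, (\ref{tilt}) & yes & yes & no & polynomial\\
Sequential, (\ref{seq}) & yes & no & yes & polynomial\\
Thresholded, (\ref{thr}) & no & yes & yes & polynomial\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Construction of a tilted dependent Dirichlet process}

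Let $(x_i,\xi_i,Z_i)$ be a Poisson process with intensity $\alpha e^{-e^x}dx\,\gamma(d\xi)\,dz$. The numbers $e^{x_i}$ are the jumps of a gamma process. Define
\begin{equation}\label{tilt}
y_{i,j}=x_i+\omega Q_{i,j},\quad u_{i,j}=y_{i,j}+\omega\zeta_{i,j},\quad W_j=\sum_ie^{u_{i,j}},\quad
P^j=\sum_i\frac{e^{u_{i,j}}}{W_j}\delta_{Z_i}.
\end{equation}
Given the Poisson process, the sequences $(\zeta_{i,j})_{i\ge1}$ are independent across $j$. The $j$th has density proportional to $W_j^{-\alpha}$ with respect to the law of an i.i.d.\ standard normal sequence. This is well defined because $\sum_ie^{y_{i,j}}<\infty$ almost surely.

\begin{prop}\label{p1}
Each $P^j$ in (\ref{tilt}) is a Dirichlet process with parameter $\alpha G$.
\end{prop}

The finite case explains why. Suppose the log-ratios of a symmetric Dirichlet vector with total parameter $\alpha$ are measured after adding independent Gaussian noise to each log-weight. The posterior is then a Gaussian law tilted by $W^{-\alpha}$. A draw from the posterior has the prior as its marginal law.

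\subsection{Two priors with exact zeros}

The \emph{sequential} prior uses the order of the observed labels, which could come from a traversal of a phylogeny. Let $\ell(q)=(-\log\{2\bar\Phi(q)\})^+$. This function vanishes for $q\le0$ and grows like $q^2/2$. Put $\sigma(z,k)=1/\{\alpha(1-z)+k\}$ for $k=0,1,\dots$. Let $(Z_i,k_i,\xi_i)$ be a Poisson process with intensity $2\alpha\sigma(z,k)\,dz\,\gamma(d\xi)$ at level $k$. Set $\sigma_i=\sigma(Z_i,k_i)$ and
\begin{equation}\label{seq}
v_{i,j}=1-e^{-\sigma_i\ell(Q_{i,j})},\qquad
P^j=\sum_iv_{i,j}\prod_{i':Z_{i'}<Z_i}(1-v_{i',j})\,\delta_{Z_i}.
\end{equation}
This is a vector of neutral to the right processes (Doksum, 1974; Ferguson, 1974). The conjugacy of such vectors is known (Epifani and Lijoi, 2010), and the decomposition into levels follows Thibaux and Jordan (2007). Our contribution is a Gaussian link that also makes the posterior factors log-concave in $\xi_i$.

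The \emph{thresholded} prior normalizes by subtraction. Let $(x_i,\xi_i,Z_i)$ be a Poisson process with intensity $e^{-x}dx\,\gamma(d\xi)\,dz$, and let $a\ge1$. With $y_{i,j}=x_i+\omega Q_{i,j}$, set
\begin{equation}\label{thr}
P^j=\sum_i\left\{\frac{(y_{i,j}-\tau_j)^+}{c}\right\}^a\delta_{Z_i},
\end{equation}
where $\tau_j$ is the unique number for which the total mass is one. This applies the sparse maps of Martins and Astudillo (2016) and Peters et al.\ (2019) to a Brown--Resnick point process (Kabluchko et al., 2009).

\begin{prop}\label{p2}
Each $P^j$ in (\ref{seq}) is a Dirichlet process with parameter $\alpha G$. In (\ref{thr}) with $a=1$, the number of atoms of $P^j$ is $1+\mathrm{Poisson}(c)$, and given this number the weights, in random order, are $\mathrm{Dirichlet}(1,\dots,1)$.
\end{prop}

The second law is the one used in standard mixtures of finite mixtures (Miller and Harrison, 2018).

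\subsection{Dependence and support}

In all three constructions, removing a sample amounts to removing a row and a column of $S$. They also retain the large support of (\ref{ren}) and the interpretation of $S$.

\begin{prop}\label{p3}
Under each of (\ref{tilt}), (\ref{seq}) and (\ref{thr}), the vector $(P^1,\dots,P^J)$ has full weak support. If $0<G(A)<1$, the correlation of $P^j(A)$ and $P^{j'}(A)$ is a function of $S_{j,j'}$ that is strictly increasing on $[0,1)$. For (\ref{tilt}) and (\ref{thr}) it does not depend on $A$. The priors (\ref{seq}) and (\ref{thr}) satisfy (Z). For (\ref{tilt}) the limit of the correlation as $S_{j,j'}\to1$ is less than one.
\end{prop}

\section{Posterior Analysis}

Reads in sample $j$ are drawn independently from $P^j$. The data are distinct labels $z_1<\dots<z_I$ and a table $(n_{i,j})$ with no empty row or column. We write $\bn_j$ for column $j$, $n_i$ for the total of row $i$, and $n$ for the number of reads.

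All four priors are functions of a Poisson process, so the multivariate Mecke equation (Last and Penrose, 2017) describes their posteriors. Give each observed OTU the Poisson intensity at its label, and let the unobserved OTUs form an independent copy of the process. The posterior is this product measure weighted by $\prod_{i,j}P^j(\{z_i\})^{n_{i,j}}/\Ev$. The normalizing constant $\Ev$ is the marginal likelihood.

The input consists of the table, rational labels and a rational matrix $Y$. Its size is $n$ plus the number of bits in $Y$ and the labels. We call a prior \emph{tractable} if a randomized algorithm does the following in time polynomial in the size and in $1/\delta$.
\begin{itemize}
\item[(a)] It estimates $\Ev$ within relative error $\delta$, with probability at least $1-\delta$.
\item[(b)] It draws $(\xi_i,P^j(\{z_i\}))_{i\le I,j\le J}$. The output can be coupled with an exact posterior draw so that, with probability at least $1-\delta$, the $\xi_i$ coincide and the abundances agree within relative error $\delta$.
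\end{itemize}
As usual for continuous distributions, we disregard the rounding of outputs to polynomially many bits.

\subsection{Hardness of the normalized model}

\begin{theorem}\label{t1}
Fix any $a$ and $\nu$ in (\ref{ren}). There are constants $\kappa,C>0$ for which the following hold on inputs with two observed OTUs, at most two reads per sample, and integer vectors with $\|Y^j\|\le C$.
\begin{itemize}
\item[(i)] It is NP-hard to approximate $\Ev$ within a factor $e^{\kappa J}$.
\item[(ii)] Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm draws $X_1$ within total variation distance $1/2$ of its posterior.
\end{itemize}
\end{theorem}

On these inputs the eigenvalues of $S$ are at least $1/(1+C^2)$, so near singularity is not the cause. The cause is division by the total mass. It makes a large positive $Q_{i,j}$ cost only logarithmically, which lets the likelihood count the vertices in a vertex cover. The proof is in Section S3.

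\subsection{A log-concavity inequality}

For $y\in\R^r$ let $u=y+\omega\zeta$, where $\zeta$ is standard Gaussian, and let $W=\sum_ke^{u_k}$. Given $y$, the likelihood of one column $\bn$ under the tilted prior restricted to $r$ OTUs is
\begin{equation}\label{lik}
L_{\bn}(y)=\frac{E[e^{\langle\bn,u\rangle}W^{-\alpha-|\bn|}]}{E[W^{-\alpha}]},\qquad|\bn|=\sum_kn_k.
\end{equation}
The numerator and the denominator are log-concave by the theorem of Pr\'ekopa (1973). That theorem says nothing about their ratio.

\begin{theorem}\label{t2}
For all $r\ge1$, all real $\alpha,\omega>0$ and every vector $\bn$ of nonnegative integers, $L_{\bn}$ is log-concave on $\R^r$.
\end{theorem}

The proof is in Section S4.

\subsection{Polynomial-time computation}

\begin{theorem}\label{t3}
For fixed hyperparameters, the tilted prior (\ref{tilt}), the sequential prior (\ref{seq}) and the thresholded prior (\ref{thr}) with $a\ge1$ are tractable.
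\end{theorem}

The theorem concerns the models with infinitely many OTUs, and it makes no assumption about how the table was generated. The proof is in Section S5. For the tilted prior the algorithm has three steps.

[Step 1] Keep the observed OTUs and the $N$ unobserved OTUs with the largest $x_i$, for a polynomially large $N$.

[Step 2] Draw their variables $(x_i,\xi_i)$ with $\zeta$ integrated out. By Theorem \ref{t2} the target is log-concave. Its integral estimates $\Ev$.

[Step 3] Draw $(\zeta_{i,j})_i$ from its log-concave conditional density, independently for each $j$.

Suppose now that the prior on $Y$ is given as a finite list of rational matrices and probabilities, such as a grid of kernel parameters or of positions for a new sample. Applying (a) to each entry gives every posterior probability within relative error $\delta$, in time polynomial also in the size of the list. Credible regions in ordination plots can then be computed with a guaranteed error.

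\section{Conclusion}

Dirichlet marginals, exchangeable OTUs and an arbitrary Gram matrix are compatible with polynomial-time posterior computation. Unless $\mathrm{NP}=\mathrm{RP}$, the normalized model (\ref{ren}) does not achieve this, and the tilted model (\ref{tilt}) does.

Three questions remain open. We do not know whether a tractable prior with the support and dependence of Proposition \ref{p3} can have all of (D), (E) and (Z). We do not treat a continuous prior on all of $Y$, such as the shrinkage prior of Ren et al.\ (2017). Finally, our polynomials have large degree and we report no numerical experiments. Theorem \ref{t1} is a worst-case statement, so it does not decide which prior is faster on typical data.

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Proposition \ref{p1}}

Drop the index $j$, and put
\begin{equation}\label{F}
F(z)=E\exp(-e^{z+\omega\zeta}),\quad\zeta\sim N(0,1),\qquad\Lambda=-\log F.
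\end{equation}
The function $F$ decreases from one to zero. By Jensen's inequality, $\Lambda(z)\le e^{z+\omega^2/2}$. The points $y=\{y_i\}$ are Poisson with intensity $\alpha F$. Given $y$, the $x_i$ are independent with densities $q(\cdot\mid y_i)$, where
\[
q(x\mid z)\propto\exp\{-e^x-(x-z)^2/2\omega^2\}.
\]

Introduce a variable $\tau$ by taking $\beta=\alpha$ in the identity
\begin{equation}\label{gam}
\Gamma(\beta)W^{-\beta}=\int_\R\exp(-\beta\tau-e^{-\tau}W)\,d\tau.
\end{equation}
Given $y$, its density is proportional to $D(y,\tau)=e^{-\alpha\tau}\prod_iF(y_i-\tau)>0$. Given $(y,\tau)$, the variables $u_i-\tau$ are independent with densities $q(\cdot\mid y_i-\tau)$.

We claim that $y-\tau$ has the law of $y$. Fix $t\in\R$. The process $y+t$ has intensity $\alpha F(\cdot-t)$. The function $F(\cdot-t)-F$ has constant sign and integral $t$. The Poisson likelihood ratio of $y+t$ with respect to $y$ is therefore $D(y,t)/D(y,0)$. Also $D(y+t,s)=e^{-\alpha t}D(y,s-t)$. For bounded $g$, these two facts give
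\[
E\frac{g(y-t)D(y,t)}{\int D(y,s)ds}
=E\frac{g(y)D(y+t,0)}{\int D(y+t,s)ds}
=E\frac{g(y)D(y,-t)}{\int D(y,s)ds}.
\]
Integrating over $t$ proves the claim.

Hence $\{u_i-\tau\}$ has the law of $\{x_i\}$. So $P^j$ normalizes the jumps of a gamma process, with independent i.i.d.\ labels. \qed

\section{Proofs of Propositions \ref{p2} and \ref{p3}}

\paragraph{Marginals of (\ref{seq}).}
The variable $\ell(Q_{i,j})$ is zero with probability $1/2$ and standard exponential otherwise. For $0\le z<z'<1$ put $b=\alpha(1-z)$ and $b'=\alpha(1-z')$. For $t>0$, Campbell's formula gives
\[
E\prod_{z<Z_i\le z'}(1-v_{i,j})^t
=\exp\Big\{-\int_{b'}^b\sum_{k\ge0}\Big(\frac1{s+k}-\frac1{s+k+t}\Big)ds\Big\}
=\frac{\Gamma(b'+t)\Gamma(b)}{\Gamma(b+t)\Gamma(b')}.
\]
The product is thus $\mathrm{Beta}(b',b-b')$. Products over disjoint intervals are independent, and $P^j((0,z])=1-\prod_{Z_i\le z}(1-v_{i,j})$. These are the finite-dimensional laws of the Dirichlet process.

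\paragraph{Marginals of (\ref{thr}).}
For fixed $j$, the $y_{i,j}$ are Poisson with intensity $e^{\omega^2/2-y}dy$. Rank them as $y_{(1)}>y_{(2)}>\cdots$. The variables $E_k=k(y_{(k)}-y_{(k+1)})$ are i.i.d.\ standard exponential, and
\[
\sum_i(y_{(i)}-y_{(k+1)})^+=E_1+\dots+E_k.
\]
When $a=1$, the number $K$ of atoms is therefore one plus the number of these partial sums below $c$. Given $K$, the numbers $k(P_{(k)}-P_{(k+1)})$, $k\le K$, are the spacings of $K-1$ uniform points in $(0,1)$. Here $P_{(k)}$ are the ranked weights. They are a bijective linear image of the spacings, so they are uniform on the ordered simplex.

\paragraph{Correlations.}
Condition on the labels and on the $x_i$ or $k_i$. The conditional mean of $P^j(A)$ given $(Q_{i,j})_i$ is a function $f$ of a Gaussian sequence, the same for each $j$. By its Hermite expansion, the covariance of $P^j(A)$ and $P^{j'}(A)$ is a power series in $S_{j,j'}$ with nonnegative coefficients.

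The series is not constant, because $f$ is not. In (\ref{tilt}) and (\ref{thr}), sending one $Q_{i,j}$ to infinity sends $f$ to $\mathbb I(Z_i\in A)$. In (\ref{seq}), take two OTUs of positive mass, one in $A$ and one outside it. Then $f$ is strictly monotone in the positive coordinate of the earlier one.

The limit of the series at one is the unconditional variance of $f$. This equals $\var P^j(A)$ for (\ref{seq}) and (\ref{thr}). For (\ref{tilt}) it is smaller, since $P^j(A)$ also varies with $\zeta$. Under (E), both the covariance and the variance are multiples of $G(A)\{1-G(A)\}$ with coefficients free of $A$.

\paragraph{Support and zeros.}
In (\ref{tilt}) the labels are dense, and the conditional law of $\zeta$ is equivalent to a product of Gaussians. Making finitely many $\zeta_{i,j}$ large, with suitable differences, approximates any finitely supported distributions.

In (\ref{seq}) consider the vectors $(\sum_{z<Z_i\le z'}\sigma_i\ell(Q_{i,j}))_j$ for $z'<1$. They are independent over disjoint intervals. With positive probability such an interval contains exactly one point with $k_i\le k$, and its contribution has a positive density on $(0,\infty)^J$. The other points contribute little when $k$ is large. So each vector has support $[0,\infty)^J$, and the $J$ distribution functions can approximate any given ones on a finite grid. A zero occurs whenever $Q_{i,j}>0\ge Q_{i,j'}$.

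In (\ref{thr}) the points $((y_{i,j})_j,Z_i)$ have a positive intensity, with finite mass on $\{\max_jy_j>-1\}$. With positive probability, the configuration in that set is close to any prescribed finite one. For target weights $p_{i,j}$, prescribe $y_{i,j}=cp_{i,j}^{1/a}$ if $p_{i,j}>0$ and $y_{i,j}=-1/2$ otherwise. The thresholds are then near zero. This gives both full support and exact zeros. \qed

\section{Proof of Theorem \ref{t1}}

We use the following result (Berman and Karpinski, 1999). There is a constant $g>0$ such that, given an integer $k$ and a graph with $r$ vertices of degree at most three, it is NP-hard to distinguish $k^*\le k$ from $k^*>k+gr$. Here $k^*$ is the size of a smallest vertex cover.

Let $c_1=24^a+2$ and $c_2=8e\,3^a$. Choose an integer $B\ge2$ with $B^{ag}\ge ec_1c_2$, and then $h>0$ with $\bar\Phi(h/3)\le B^{-a}$. Integers $D$ and $N$, which do not depend on the graph, are chosen below. Let $e_0,\dots,e_r$ be the standard basis of $\R^{r+1}$. A \emph{block} consists of the following samples:
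\begin{itemize}
\item $Dr$ \emph{anchors}, with $Y^j=e_0$ and one read of each of OTUs 1 and 2;
\item for each edge $uv$, a sample with $Y^j=e_u+e_v-e_0$ and one read of OTU 1;
\item for each vertex $v$, two samples with $Y^j=e_0\pm Be_v$, each with one read of OTU 2.
\end{itemize}
The input has $N$ blocks and one extra anchor, so $J\le(D+5)rN$.

Rescaling a column of $Q$ does not change (\ref{ren}), so we take $Q_{i,j}=\langle X_i,Y^j\rangle+\epsilon_{i,j}$. Write $x=X_1$, $x'=X_2$ and $w_{i,j}=\sigma_i(Q_{i,j}^+)^a$. OTU $i\in\{1,2\}$ has probability $w_{i,j}/(w_{1,j}+w_{2,j}+R_j)$, where $R_j$ is the mass of the unobserved OTUs.

Let $\mathcal C(x)=\{v:x_v>x_0/3\}$. Let $k(x)$ be $|\mathcal C(x)|$ plus the number of edges not covered by $\mathcal C(x)$, or $r$ if that is smaller. A vertex cover of size at most $k(x)$ can be read off from $x$, so $k(x)\ge k^*$.

\paragraph{Upper bound.}
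Let $f_j$ be the likelihood of sample $j$ with $R_j=0$, averaged over $\epsilon_{1,j},\epsilon_{2,j}$, with $0/0=0$. Then $f_j\le1$, and $f_j\le1/4$ for anchors. Let $\Lk=4^{Dr}\prod f_j$, the product being over one block. We claim that
\begin{equation}\label{sound}
\Lk\le c_1^rB^{-ak(x)}.
\end{equation}
Put $s=(\sigma_1/\sigma_2)^{1/a}$.

If $\min(x_0,x_0')<h$, one of the two weights in an anchor vanishes with probability at least $\bar\Phi(h)$. If $\min(x_0,x_0')\ge h$ and $sx_0<x_0'/2$, then $w_{1,j}\le2^{-a}w_{2,j}$ with probability at least $1/4$. In both cases anchors satisfy $4f_j\le1-\delta_0$ for a constant $\delta_0>0$. Choose $D$ with $(1-\delta_0)^D\le B^{-a}$. Then $\Lk\le B^{-ar}$, which gives (\ref{sound}).

Now suppose $x_0,x_0'\ge h$ and $sx_0\ge x_0'/2$. In the sample of an uncovered edge, $Q_{1,j}$ has mean at most $-h/3$, so $f_j\le B^{-a}$. Let $v\in\mathcal C(x)$. If $Bx_v'>2x_0'$, the sample $e_0-Be_v$ has $f_j\le\bar\Phi(h)\le B^{-a}$. Otherwise consider the sample $e_0+Be_v$. Outside an event of probability at most $2\bar\Phi(h)$, we have $Q_{1,j}\ge Bx_0/3$ and $Q_{2,j}\le4x_0'$, so that $w_{2,j}/w_{1,j}\le(24/B)^a$. Hence $f_j\le c_1B^{-a}$. This proves (\ref{sound}).

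We keep $R_j$ in the extra anchor. Its likelihood, integrated against $\nu\otimes\nu$ and all other variables, is the probability that two reads differ. This is at most one. Hence, for every $t$,
\begin{equation}\label{up}
4^{DrN}\,\Ev\cdot\Pr\{k(X_1)\ge t\mid\text{data}\}\le(c_1^rB^{-at})^N.
\end{equation}

\paragraph{Lower bound.}
Let $\mathcal C^*$ be a smallest cover, let $\sigma_*>0$ be in the support of $\nu$, and let $H$ be large. Restrict the integral defining $\Ev$ by
\[
|\sigma_i/\sigma_*-1|\le1/H,\qquad
\Big\|x-He_0-2H\sum_{v\in\mathcal C^*}e_v\Big\|_\infty\le1,\qquad
\|x'-He_0\|_\infty\le1,
\]
and by $|\epsilon_{i,j}|\le\sqrt H$, for $i=1,2$ and all $j$. The likelihood is convex in $(R_j)$. By Jensen's inequality we may replace each $R_j$ by its mean, which is bounded by a constant.

As $H\to\infty$, the likelihood of each sample converges, uniformly over the restricted set and over graphs. The limit is $1/4$ for an anchor and $1$ for an edge. The two samples of a vertex together give $1/4$ if $v\notin\mathcal C^*$. If $v\in\mathcal C^*$ they give $1/\{1+(1+2B)^a\}\ge(3B)^{-a}/2$.

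Fix $H$ so that each sample contributes at least $2^{-1/(D+5)}$ times its limit, including the probability of the restriction on its noise. The restrictions on $(\sigma_1,\sigma_2,x,x')$ have measure at least $4e^{-c_3r}$ for a constant $c_3$. Taking $N\ge c_3$ gives
\begin{equation}\label{low}
4^{DrN}\Ev\ge(c_2^{-r}B^{-ak^*})^N.
\end{equation}

\paragraph{Conclusion.}
If $k^*>k+gr$, apply (\ref{up}) with $t=k^*$. The resulting upper bound on $\Ev$ is at most $e^{-rN}$ times the lower bound that (\ref{low}) gives when $k^*\le k$. This proves (i) with $\kappa=1/\{3(D+5)\}$.

Dividing (\ref{up}) by (\ref{low}) gives $\Pr\{k(X_1)\ge k^*+gr\mid\text{data}\}\le e^{-rN}$. If $k^*\le k$, a sampler as in (ii) returns $x$ with $k(x)\le k+gr$ with probability at least $1/2-1/e$. If $k^*>k+gr$ it never does. So such a sampler implies $\mathrm{NP}=\mathrm{RP}$. \qed

\section{Proof of Theorem \ref{t2}}

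We first compare the curvatures of two one-dimensional marginalizations.

\begin{lemma}\label{cmp}
Let $U_0,U_1$ be smooth functions of $(s,\tau)\in\R^2$. Suppose that
\[
\Psi_k(s)=-\log\int e^{-U_k(s,\tau)}d\tau
\]
is finite and can be differentiated twice under the integral, with absolutely convergent terms. Assume that at $s=0$:
\begin{itemize}
\item[(i)] $\partial_\tau^2U_0>0$ and $\partial_\tau U_1\ge\partial_\tau U_0$;
\item[(ii)] $\nabla^2U_1(0,\tau')\succeq\nabla^2U_0(0,\tau)$ whenever $\tau'\le\tau$.
\end{itemize}
Then $\Psi_1''(0)\ge\Psi_0''(0)$.
\end{lemma}

\begin{proof}
Let $f_k\propto e^{-U_k(0,\cdot)}$ be the two probability densities and $q_k$ their quantile functions. Both densities are log-concave. By (i), $f_1/f_0$ is nonincreasing, so $q_1\le q_0$. The map $\Theta=q_1\circ q_0^{-1}$ sends $f_0$ to $f_1$ and satisfies $\Theta(\tau)\le\tau$.

We next show that $0<\Theta'\le1$. The functions $\iota_k=f_k\circ q_k$ are positive on $(0,1)$ and tend to zero at both ends. They satisfy
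\[
\iota_k''=-\partial_\tau^2U_k(0,q_k)/\iota_k.
\]
By (i) and (ii), $(\iota_1-\iota_0)''<0$ wherever $\iota_1<\iota_0$. So $\iota_1-\iota_0$ has no negative minimum, and $\Theta'\circ q_0=\iota_0/\iota_1\le1$.

Let $U$ be either function, evaluated at $s=0$, with subscripts denoting derivatives. Let $f$ be its density conditioned on a compact interval $[b,b']$, and take expectations under $f$. For smooth $g$ vanishing at $b$ and $b'$, define
\[
\mathcal Q(g)=E[g'^2+U_{ss}+2gU_{s\tau}+g^2U_{\tau\tau}],\qquad Ag=gU_\tau-g'.
\]
Integration by parts gives
\[
E[Ag]=0,\qquad E[U_sAg]=E[gU_{s\tau}],\qquad E[(Ag)^2]=E[g'^2+g^2U_{\tau\tau}].
\]
Therefore $\mathcal Q(g)=EU_{ss}-\var U_s+\var(U_s+Ag)$. The last term vanishes for $g(\tau)=f(\tau)^{-1}\int_b^\tau(U_s-EU_s)f$. Hence
\begin{equation}\label{varf}
EU_{ss}-\var U_s=\min_g\mathcal Q(g).
\end{equation}

Use $[b,b']$ for $U_0$ and $[\Theta(b),\Theta(b')]$ for $U_1$, and call the two functionals $\mathcal Q_0$ and $\mathcal Q_1$. The map $\Theta$ sends the first conditional law to the second. By (ii), $\Theta(\tau)\le\tau$ and $0<\Theta'\le1$, we have $\mathcal Q_0(g\circ\Theta)\le\mathcal Q_1(g)$ for every $g$. So the left side of (\ref{varf}) is no larger for $U_0$ than for $U_1$. As $[b,b']$ increases to $\R$, these two quantities tend to $\Psi_0''(0)$ and $\Psi_1''(0)$.
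\end{proof}

We apply the lemma twice. The first application concerns $\Lambda$ in (\ref{F}).

\begin{lemma}\label{lam}
The function $\Lambda''$ is nondecreasing and takes values in $(0,\omega^{-2}]$. The function $\lambda=\Lambda'$ is positive and log-concave.
\end{lemma}

\begin{proof}
For $z_0<z_1$ take $U_k(s,\tau)=e^{-\tau}+(\tau+z_k+s)^2/2\omega^2$. Then $\Psi_k(s)=\Lambda(z_k+s)$ up to a constant. Both Hessians equal the same constant matrix plus $\mathrm{diag}(0,e^{-\tau})$, so Lemma \ref{cmp} applies. It gives $\Lambda''(z_0)\le\Lambda''(z_1)$.

We have $\Lambda''=\omega^{-2}-\omega^{-4}\var\tau\le\omega^{-2}$, and $\Lambda''\ge0$ by (\ref{varf}). If $\Lambda''$ vanished at a point, $\Lambda$ would be affine to the left of it. This is impossible, since $\Lambda>0$ and $\Lambda(-\infty)=0$.

Shifting the Gaussian mean gives $\lambda(z)=e^{z+\omega^2/2}F(z+\omega^2)/F(z)$. Hence $(\log\lambda)''(z)=\Lambda''(z)-\Lambda''(z+\omega^2)\le0$.
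\end{proof}

For $\beta>0$ define
\[
K_\beta(y)=E[W^{-\beta}],\qquad
p_i^\beta(y)=\frac{E[e^{u_i}W^{-\beta-1}]}{K_\beta(y)}=-\frac1\beta\,\partial_i\log K_\beta(y).
\]
The factor $e^{\langle\bn,u\rangle}$ shifts the mean of $u$ by $\omega^2\bn$. Therefore
\begin{equation}\label{chain}
L_{\bn+e_i}(y)=L_{\bn}(y)\,p_i^{\alpha+|\bn|}(y+\omega^2\bn),\qquad L_0=1.
\end{equation}
It is enough to show that every $p_i^\beta$ is log-concave. By (\ref{gam}),
\begin{equation}\label{one}
\Gamma(\beta)K_\beta(y)=\int\exp\Big\{-\beta\tau-\sum_k\Lambda(y_k-\tau)\Big\}d\tau.
\end{equation}
Fix $y,v\in\R^r$ and set
\[
U_0(s,\tau)=\beta\tau+\sum_k\Lambda(y_k+sv_k-\tau),\qquad
U_1(s,\tau)=U_0(s,\tau)-\log\lambda(y_i+sv_i-\tau).
\]
Differentiating (\ref{one}) in $y_i$ shows that $\log\{\beta p_i^\beta(y+sv)\}=\Psi_0(s)-\Psi_1(s)$.

By Lemma \ref{lam} and its proof, both functions have bounded second derivatives. Both integrands decay exponentially in $\tau$, locally uniformly in $s$. This justifies differentiation under the integrals. Condition (i) holds because $\Lambda''>0$ and $\lambda$ is increasing. At $s=0$,
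\[
\nabla^2U_0=\sum_k\Lambda''(y_k-\tau)\begin{pmatrix}v_k\\-1\end{pmatrix}\begin{pmatrix}v_k&-1\end{pmatrix},
\]
which is nonincreasing in $\tau$. Also $\nabla^2U_1\succeq\nabla^2U_0$, because $\lambda$ is log-concave. These two facts give (ii). Lemma \ref{cmp} now shows that $\log p_i^\beta$ has a nonpositive second derivative in every direction. \qed

\section{Proof of Theorem \ref{t3}}

We write $\poly$ for a positive quantity bounded by a polynomial in the input size and $1/\delta$. It suffices to obtain errors of order $\delta$. We use the following standard result.

\begin{fact}
Let $V:\R^p\to(-\infty,\infty]$ be convex. Suppose we know $\theta_0$ and $R\ge2$ such that $V\le R$ on the ball of radius $1/R$ around $\theta_0$, and $\|\theta-\theta_0\|\le R\{R+V(\theta)\}$ for all $\theta$. Then one can sample from the density proportional to $e^{-V}$ within total variation $\delta$, and estimate $\int e^{-V}$ within relative error $\delta$ with probability $1-\delta$. The number of operations and of evaluations of $V$ is polynomial in $p$, $\log R$ and $1/\delta$.
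\end{fact}

The ellipsoid method locates an approximate mode (Gr\"otschel et al., 1988), and the rounding, sampling and integration algorithms of Lov\'asz and Vempala (2006, 2007) then apply.

\subsection{The tilted prior}

Index the observed OTUs by $1,\dots,I$. Index the unobserved ones by $I+1,I+2,\dots$ in decreasing order of $x_i$, and write $*$ for $I+1$. Under $\mathbb P$, let the unobserved $x_i$ follow their prior, and let all $\xi_i$ and $\zeta_{i,j}$ be independent standard Gaussians. Let $\mu$ be the product of $\mathbb P$ and $\prod_{i\le I}\alpha e^{-e^{x_i}}dx_i$. With $y_j=(y_{i,j})_i$, the posterior is $\mathcal D\mu/\Ev$, where
\[
\mathcal D=\prod_jT_j\prod_{i\le I}(e^{u_{i,j}}/W_j)^{n_{i,j}},\qquad T_j=W_j^{-\alpha}/K_\alpha(y_j).
\]
Let $\mathcal D_N$, $W_j^N$ and $y_j^N$ be the same quantities computed from the first $I+N$ OTUs. Until $N$ is chosen, $\poly$ does not depend on $N$.

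\paragraph{A lower bound on $\Ev$.}
For finite or infinite $y$, a shift of the Gaussian mean gives
\[
p_i^\beta(y)=e^{y_i+\omega^2/2}K_{\beta+1}(y+\omega^2e_i)/K_\beta(y).
\]
So $p_i^\beta(y)e^{-y_i}$ varies over $i$ by a factor of at most $e^{(\beta+1)\omega^2}$. Since $\sum_ip_i^\beta=1$, equation (\ref{chain}) gives
\begin{equation}\label{soft}
\Big|\log L_{\bn_j}(y)-\sum_in_{i,j}\log\frac{e^{y_i}}{\sum_ke^{y_k}}\Big|\le\poly.
\end{equation}
Restrict to $x_1,\dots,x_I\in[0,1]$. Under $\mathbb P$ we then have $Ey_{i,j}\ge0$ for $i\le I$, and $E\sum_ke^{y_{k,j}}\le e^{\omega^2/2}(eI+\alpha)$. Jensen's inequality gives $\Ev\ge e^{-\poly}$.

\paragraph{Truncation on a likely event.}
Let $\eta=\{\alpha/(1+\alpha)\}^{N/3}$. Let $\Omega$ be the event that, for every $j$,
\[
\sum_{k>I+N}e^{y_{k,j}}\le\eta e^{y_{*,j}}\qquad\text{and}\qquad\sum_{k>I+N}e^{u_{k,j}}\le\eta e^{u_{*,j}}.
\]
The mass of a gamma process outside its $N$ largest jumps is at most the mass left after $N$ size-biased picks. Its mean is thus at most $\alpha\eta^3$, and each sum above exceeds $\eta^2$ with probability $O(\eta)$. Also $\mathbb P(e^{x_*}<s)=O(s^\alpha)$, so $Ee^{-\alpha x_*/2}<\infty$. It follows that $\mathbb P(\Omega^c)=O(J\eta+J\eta^{\alpha/2})$.

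On $\Omega$ we have $1\le W_j/W_j^N\le1+\eta$. To compare the denominators of $T_j$, use
\[
W_j^{-\alpha}\ge(W_j^N)^{-\alpha}\{1-\alpha(W_j-W_j^N)e^{-u_{*,j}}\}.
\]
Average this over $\zeta$. The tail $W_j-W_j^N$ is conditionally independent of the first $I+N$ terms, and
\[
E[(W_j^N)^{-\alpha}e^{-u_{*,j}}\mid y_j]
=e^{\omega^2/2-y_{*,j}}K_\alpha(y_j^N-\omega^2e_*)
\le e^{(\alpha+1/2)\omega^2-y_{*,j}}K_\alpha(y_j^N).
\]
Thus $1\ge K_\alpha(y_j)/K_\alpha(y_j^N)\ge1-\alpha e^{(\alpha+1)\omega^2}\eta$ on $\Omega$. When $n\eta$ is small, we obtain $\mathcal D_N/\mathcal D=1+O(n\eta)$ on $\Omega$.

\paragraph{The complementary event.}
Let $\bar\zeta_j$ be the average of the $\zeta_{k,j}$ with weights proportional to $e^{y_{k,j}}$. Given the $y_j$, these are independent centred Gaussians with variance at most one. Jensen's inequality, applied to $W_j$ and to $K_\alpha$, gives $T_j\le\exp(\alpha\omega^2/2-\alpha\omega\bar\zeta_j)$. So for fixed $x_1,\dots,x_I$, the $L^4(\mathbb P)$ norm of $\prod_jT_j$ is $e^{O(J)}$.

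For each $i\le I$ choose $j(i)$ with $n_{i,j(i)}\ge1$. Put $b=\min\{1,\alpha/(8I)\}$. The remaining factor of $\mathcal D$ is at most
\[
\prod_{i\le I}e^{b(u_{i,j(i)}-u_{*,j(i)})}=e^{b\sum_{i\le I}x_i}\,e^{-bIx_*+bH}.
\]
Here $H$ is a centred Gaussian, independent of $x_*$, with standard deviation at most $4\omega I$. The last exponential has bounded $L^4$ norm, because $4bI\le\alpha/2$. The event $\Omega$ does not involve $x_1,\dots,x_I$. H\"older's inequality, followed by integration over these variables, gives
\[
\int_{\Omega^c}\mathcal D\,d\mu\le e^{O(J)}\{\alpha\Gamma(b)\}^I\,\mathbb P(\Omega^c)^{1/2}.
\]
The same argument applies to $\mathcal D_N$.

Since $\Ev\ge e^{-\poly}$ and $\eta$ decreases geometrically, some $N=\poly$ gives $\int|\mathcal D-\mathcal D_N|\,d\mu\le\delta\Ev$ and $\eta\le\delta$. It also makes the posterior probability of $\Omega^c$ at most $\delta$.

\paragraph{The finite problem.}
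Integrate $\zeta$ and the discarded OTUs out of $\mathcal D_N\mu$. Up to a known constant, $\theta=(x_i,\xi_i)_{i\le I+N}$ has density $e^{-V}$ on the convex set $x_{I+1}>\dots>x_{I+N}$, where
\[
V(\theta)=-\sum_j\log L_{\bn_j}(y_j^N)+\sum_{i\le I+N}\Big(e^{x_i}+\frac{\|\xi_i\|^2}2\Big)+\alpha\int_{x_{I+N}}^\infty e^{-e^s}ds.
\]
Each $y_j^N$ is linear in $\theta$, so $V$ is convex by Theorem \ref{t2}.

For $\theta_0$ take all $\xi_i=0$, $x_i=0$ for $i\le I$, and $x_{I+k}=-k$. By (\ref{soft}), $V\le\poly$ within distance $1/4$ of $\theta_0$. All terms of $V$ are nonnegative. The prior terms control $x_i^+$, $\|\xi_i\|$ and the negative part of $x_{I+N}$. For $i\le I$, (\ref{soft}) gives
\[
x_*-x_i\le V+\omega\|\xi_i\|+\omega\|\xi_*\|+\poly.
\]
Hence $\|\theta\|\le\poly\cdot(1+V)$, and the Fact applies with $R=\poly$.

To evaluate $V$, use
\[
L_{\bn}(y)=e^{\langle\bn,y\rangle+\omega^2\|\bn\|^2/2}K_{\alpha+|\bn|}(y+\omega^2\bn)/K_\alpha(y)
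\]
together with the one-dimensional integrals (\ref{F}) and (\ref{one}). Their integrands are analytic in a fixed strip and decay exponentially there; note that $|F(z+\mathrm it)|\le e^{t^2/2\omega^2}F(z)$. On arguments of polynomial size, the trapezoidal rule therefore gives polynomially many bits in polynomial time (Trefethen and Weideman, 2014).

Finally, given $\theta$, the vector $(\zeta_{i,j})_{i\le I+N}$ has log-density
\[
\sum_in_{i,j}u_{i,j}-(\alpha+|\bn_j|)\log W_j^N-\tfrac12\sum_i\zeta_{i,j}^2
\]
up to a constant. The first two terms are concave and $\poly$-Lipschitz, so the Fact applies again. \qed

\subsection{The sequential prior}

Let $r_j(z)=\sum_{i:z_i>z}n_{i,j}$. For a generic $\xi$, write $\ell_j=\ell(Q_j)$. The likelihood is a product over the points of the process. Observed OTU $i$ contributes
\[
f_i(\sigma,\xi)=\prod_j(1-e^{-\sigma\ell_j})^{n_{i,j}}e^{-\sigma r_j(z_i)\ell_j},
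\]
and an unobserved OTU at $z$ contributes $\exp\{-\sigma\sum_jr_j(z)\ell_j\}$.

A posteriori, the unobserved OTUs therefore form the prior Poisson process thinned with this last probability. The pairs $(k_i,\xi_i)$ are independent of that process and of each other. With $s_k=\sigma(z_i,k)$, the $i$th pair has law $s_kf_i(s_k,\xi)\gamma(d\xi)/A_i$, where $A_i$ is a normalizing constant. Moreover $\Ev=e^{-\Delta}\prod_i(2\alpha A_i)$, where $\Delta$ is the expected number of points removed by thinning.

\paragraph{Log-concavity.}
Recall that $-1<(\log\bar\Phi)''<0$ (Sampford, 1953). Hence $\ell$ is convex. For every $\sigma>0$, the function $e^{-q^2/2}\bar\Phi(q)^{\sigma-1}\mathbb I(q>0)$ is also log-concave. After normalization, its distribution function is $1-e^{-\sigma\ell(q)}$, which is thus log-concave too.

So $f_i(s_k,\cdot)$ is log-concave and at most one. At $X=0$, $\epsilon_j=1+\|Y^j\|^2$, and within distance $1/2$ of this point, all $Q_j\ge1/2$. The Fact applies with $\log R=\poly$ for each $k\le\poly$.

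\paragraph{Truncation of the levels.}
For $q>0$, the ratio $q/\ell'(q)=\int_0^\infty e^{-s-s^2/2q^2}ds$ is increasing. Hence $\ell(tq)\le t^2\ell(q)$ for $t\ge1$. Since $\ell(1)<2$, we also get $\ell(q)\le2+2q^2$.

Let $M=\int\prod_j\ell_j^{n_{i,j}}d\gamma$, and let $\tilde E$ denote expectation under the normalized integrand. Rescaling $\xi$ by $\sqrt2$ gives $\tilde Ee^{\|\xi\|^2/4}\le2^{d/2+n}$. By Jensen's inequality, $\tilde E\max_j\ell_j\le8(d+n)$. Put $k_0=8n(d+n)$. From $se^{-s}\le1-e^{-s}\le s$ and Jensen's inequality,
\[
e^{-\sigma k_0}\sigma^{n_i}M\le\int f_i(\sigma,\xi)\,\gamma(d\xi)\le\sigma^{n_i}M.
\]
The term $k=k_0$ gives $A_i\ge s_{k_0}^{n_i+1}M/e$. For $\bar k\ge k_0$, the terms with $k>\bar k$ sum to at most $s_{k_0}^{n_i-1}M/\bar k$. Their share of $A_i$ is at most $e(\alpha+k_0)^2/\bar k$.

So $\bar k=\poly$ levels suffice. We estimate the integral at each level, choose a level in proportion to the estimates, and draw $\xi_i$.

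\paragraph{Unobserved OTUs.}
Only points with $z<z_I$ matter. Those with $k\le\bar k$ have total intensity at most
\[
2\log\{1/(1-z_I)\}+2\alpha(1+\log\bar k)=\poly.
\]
They can be simulated and thinned directly. Their contribution to $\Delta$ is estimated within $\delta$ by a Monte Carlo average of variables in $[0,1]$.

Points with $k>\bar k$ add at most $\alpha n/\bar k$ to $\Delta$. For each $j$, their total $\sum\sigma\ell_j$ has mean at most $\alpha/\bar k$. By Markov's inequality and (\ref{seq}), for $\bar k=\poly$ they change all observed abundances by a relative amount at most $\delta$, with probability at least $1-\delta$. \qed

\subsection{The thresholded prior}

The weights in (\ref{thr}) do not change when a constant is added to all $x_i$. Let $x_*$ be the $(N+1)$th largest $x_i$ among the unobserved OTUs, with $N\ge2$. From now on, measure all $x_i$ and $y_{i,j}$ from $x_*$.

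The $N$ higher unobserved points are then i.i.d.\ standard exponential, independent of $T=e^{-x_*}\sim\mathrm{Gamma}(N+1)$. The lower points consist of one at zero and a Poisson process with intensity $Te^{-x}dx$ on $x<0$. Each observed OTU has intensity $Te^{-x}dx$. The factor $T^I$ turns the law of $T$ into $\mathrm{Gamma}(N+I+1)$ and contributes the constant $(N+I)!/N!$ to $\Ev$.

Let $\Lk$, $\Lk_N$ and $\Lk_0$ be the likelihoods computed from all OTUs, from the observed and the $N$ higher ones, and from the observed ones alone. Adding OTUs raises the thresholds, so $\Lk\le\Lk_N\le\Lk_0\le1$. Let
\[
\pi_N(d\theta)\propto\Lk_N(\theta)\prod_{i\le I+N}e^{-x_i}dx_i\,\gamma(d\xi_i),\qquad x_i>0\text{ for }i>I.
\]

\paragraph{Log-concavity.}
The epigraph of the threshold is $\{(y,s):\sum_i((y_i-s)^+)^a\le c^a\}$. It is convex because $a\ge1$. So $y_{i,j}-\tau_j$ is concave in $\theta$, and $\pi_N$ is log-concave. Thresholds are computed by bisection. Every weight is at most one, so
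\begin{equation}\label{top}
\tau_j\ge\max_iy_{i,j}-c.
\end{equation}

Suppose $N=\poly$. At $x_i=1$, $\xi_i=0$, all weights equal $1/(I+N)$. The threshold is 1-Lipschitz in the supremum norm, so the first condition of the Fact holds around this point. If $\Lk_N>0$, then (\ref{top}) gives $x_i\ge-c-\omega\|\xi_i\|-\omega\|\xi_{I+1}\|$ for $i\le I$. The negative log-density is then at least $\|\theta\|-\poly$, which is the second condition.

\paragraph{Truncation.}
Let $t=\min_j\max_{i\le I}y_{i,j}$. By (\ref{top}), all thresholds are at least $t-c$. Since $\Lk_0$ is shift invariant, the image under $t$ of the measure $\Lk_0\prod_{i\le I}e^{-x_i}dx_i\,\gamma(d\xi_i)$ is $Ae^{-It}dt$ for some $A>0$. This constant is finite, because $\Lk_0>0$ and $t\ge0$ imply $x_i\ge-c-\omega\|\xi_i\|$.

For a higher unobserved point $k$, let $p(s)=\Pr(y_{k,j}>s)$ under the prior. Then $p(s)\le e^{\omega^2/2-s}$ and $1-p(s)\le\bar\Phi(-s/\omega)$. For $s\ge0$ we also have $p(s)\ge e^{-s}/2$.

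Let $t_1=c+\omega^2/2+\log(2NJ)$. If $t\ge t_1$, then with probability at least $1/2$ no higher point exceeds $t-c$ in any sample. In that case $\Lk_N=\Lk_0$. So the normalizing constant of $\pi_N$ is at least $Ae^{-It_1}/(2I)$.

Conversely, suppose $\Lk_N>0$. The sample $j$ that attains $t$ has a read, so $\tau_j<t$. By (\ref{top}), all $y_{k,j}\le t+c$. With $t_0=\frac12\log N-c$, the unnormalized mass of $\{t\le t_0\}$ is therefore at most
\[
A\{1-p(t_0+c)\}^{N-1}\int_\R e^{-It}\,\bar\Phi\Big(-\frac{t+c}\omega\Big)dt
\le\frac AI\exp\Big(Ic+\frac{I^2\omega^2}2-\frac{\sqrt N}4\Big).
\]
Hence $\pi_N(t\le t_0)\le2\exp(It_1+Ic+I^2\omega^2/2-\sqrt N/4)$.

Now add the lower points, independently of $\theta\sim\pi_N$. If $t>t_0$, they change nothing unless some $y_{k,j}$ among them exceeds $t_0-c$. A point at $x$ does so in a given sample with probability at most $e^{4x+8\omega^2-4(t_0-c)}$. The probability that any of them does is thus $O\{J(N+I)/N^2\}$.

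For a suitable $N=\poly$, the lower points therefore leave all weights unchanged with probability at least $1-\delta$. The exact posterior has density proportional to $\Lk/\Lk_N\in[0,1]$ with respect to the law just described. So the two laws are within total variation $\delta$, and their normalizing constants agree within relative error $\delta$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arbel, J., K. Mengersen and J. Rousseau (2016). Bayesian nonparametric dependent model for partially replicated data: the influence of fuel spills on species diversity. \emph{Ann. Appl. Stat.} 10.

Ascolani, F. and G. Zanella (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. \emph{Ann. Statist.} 52.

Ball, K., F. Barthe and A. Naor (2003). Entropy jumps in the presence of a spectral gap. \emph{Duke Math. J.} 119.

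Berman, P. and M. Karpinski (1999). On some tighter inapproximability results. \emph{ICALP}.

Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214.

Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. \emph{Ann. Probab.} 2.

Epifani, I. and A. Lijoi (2010). Nonparametric priors for vectors of survival functions. \emph{Statist. Sinica} 20.

Ferguson, T. (1974). Prior distributions on spaces of probability measures. \emph{Ann. Statist.} 2.

Franzolini, B. and F. Gaffi (2026). Complexity bounds for Dirichlet process slice samplers. arXiv:2602.00878.

Franzolini, B., A. Lijoi, I. Pr\"unster and G. Rebaudo (2025). Multivariate species sampling models. arXiv:2503.24004.

Griffin, J. and F. Leisen (2018). Modelling and computation using NCoRM mixtures for density regression. \emph{Bayesian Anal.} 13.

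Gr\"otschel, M., L. Lov\'asz and A. Schrijver (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Kabluchko, Z., M. Schlather and L. de Haan (2009). Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37.

Last, G. and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Liu, J. and C. Sabatti (2000). Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation. \emph{Biometrika} 87.

Lov\'asz, L. and S. Vempala (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}.

Lov\'asz, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.

MacEachern, S. (2000). Dependent Dirichlet processes. Technical report, Ohio State University.

Martins, A. and R. Astudillo (2016). From softmax to sparsemax: a sparse model of attention and multi-label classification. \emph{ICML}.

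Miller, J. and M. Harrison (2018). Mixture models with a prior on the number of components. \emph{J. Amer. Statist. Assoc.} 113.

Mou, W., N. Ho, M. Wainwright, P. Bartlett and M. Jordan (2019). Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153.

Paisley, J., C. Wang and D. Blei (2012). The discrete infinite logistic normal distribution. \emph{Bayesian Anal.} 7.

Peters, B., V. Niculae and A. Martins (2019). Sparse sequence-to-sequence models. \emph{ACL}.

Pitt, M., C. Chatfield and S. Walker (2002). Constructing first order stationary autoregressive models via latent processes. \emph{Scand. J. Stat.} 29.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.

Quintana, F., P. M\"uller, A. Jara and S. MacEachern (2022). The dependent Dirichlet process and related models. \emph{Statist. Sci.} 37.

Ren, B., S. Bacallado, S. Favaro, S. Holmes and L. Trippa (2017). Bayesian nonparametric ordination for the analysis of microbial communities. \emph{J. Amer. Statist. Assoc.} 112. arXiv:1601.05156.

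Ren, B., S. Bacallado, S. Favaro, T. Vatanen, C. Huttenhower and L. Trippa (2020). Bayesian mixed effects models for zero-inflated compositions in microbiome data analysis. \emph{Ann. Appl. Stat.} 14.

Sampford, M. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24.

Sontag, D. and D. Roy (2011). Complexity of inference in latent Dirichlet allocation. \emph{NIPS}.

Thibaux, R. and M. Jordan (2007). Hierarchical beta processes and the Indian buffet process. \emph{AISTATS}.

Trefethen, L. and J. Weideman (2014). The exponentially convergent trapezoidal rule. \emph{SIAM Rev.} 56.

\endgroup
\end{document}
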